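# The price of an arbitrary regression function in the location-shift remedy for non-ignorable missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighting (IPW) for non-ignorable missing data is unstable because it estimates a moment-generating function. Li, Qin and Liu avoid this step by assuming that the observed outcomes have a parametric regression function and independent errors. We determine how far the first assumption can be weakened when the slopes of a logistic missingness model are to be estimated. Suppose that the covariates and the regression function have light tails, the outcome slope is bounded away from zero, the population IPW equation has a well-separated root, and the weights have a bounded $p$th moment, where $1\le p<2$. With independent errors and a bounded but otherwise arbitrary regression function, we construct an estimator with rate

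$$
n^{-1/2}\exp\left[\left\{\frac{\pi}{2}\Big(\frac1p-\frac12\Big)+o(1)\right\}\frac{\log n}{(\log\log n)^2}\right].
$$

A design with one binary instrument and one continuous covariate shows that no estimator improves the constant in the exponent. In that design, the root-$n$ rate is attainable if and only if the regression function is known to within some negative power of $n$. Without independent errors, no estimator beats the rate $n^{-(1-1/p)}$, even if the regression function is known and the error variance is constant.

## 1 Introduction

Non-ignorable missing data (NIMD) arise when the chance of observing an outcome depends on the outcome itself. Let $Y$ be the outcome and $X$ a covariate, and let $R$ equal 1 if $Y$ is observed and 0 otherwise. A standard approach postulates a logistic model for $\mathrm{pr}(R=1\mid X,Y)$ and fits it by inverse probability weighting (IPW) (Wang et al., 2014; Ai et al., 2020; Morikawa and Kim, 2021). No outcome model is needed, but the usual root-$n$ theory requires weights of finite variance.

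Li et al. (2023) traced the poor behaviour of these methods to the estimation of a moment-generating function (MGF), and Bücker (2026) quantified the resulting loss of effective sample size. Extending the parametric method of Liu et al. (2022), Li et al. (2023) modelled the observed outcomes as $Y=\mu(X;\xi)+\epsilon$ with $\epsilon$ independent of $X$. The MGF of $\epsilon$ is then absorbed into the intercept of a logistic regression of $R$ on $X$, whose slopes can be estimated at the root-$n$ rate.

This remedy combines two assumptions: a parametric regression function and independent errors. We ask how much each contributes to the estimation of the slopes when the weights have only $p<2$ moments. If independence is dropped, a power of $n$ is lost even when the regression function is known (Section 2). If the parametric form is dropped instead, then under the tail and identifiability conditions of Assumption 1 only a factor $n^{o(1)}$ is lost. No smoothness or dimension restriction is needed, and the factor disappears given a working regression function with any polynomial accuracy (Section 3). A lower bound identifies the logarithm of this factor to first order, for every accuracy at which the factor diverges (Section 4).

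Several ideas are borrowed. Cancelling an unknown convolution factor by cross-multiplication is the cross-relation method of Xu et al. (1995). Gassiat et al. (2022) combined a related cancellation with analytic continuation for deconvolution with unknown noise, and Batenkov et al. (2019) studied optimal extrapolation of entire functions seen through a known window. Measuring risk relative to a working function follows Balakrishnan et al. (2023). Our lower bound uses the randomization of a rough nuisance function familiar from Robins and Ritov (1997).

The closest result in spirit is that of Jin et al. (2025). They showed for the partially linear model that independent noise with suitable non-zero cumulants gives high-order insensitivity to errors in a working function. Our problem differs in that the obstacle is the infinite variance of the weights. We need no cumulant condition, and the working function need not be consistent. Proofs are collected in the supplementary material after Section 5.

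## 2 Instability without independent errors

We observe $n$ independent copies $(x_i,r_i,r_iy_i)$ of $(X,R,RY)$, where

$$
\mathrm{pr}(R=1\mid x,y)=\frac1{1+\exp(\alpha+x_1^\top\beta+\gamma y)}\tag{1}
$$

and $x_1$ is a subvector of $x$ of dimension $d\ge0$. The target is $\theta=(\beta^\top,\gamma)^\top$, with true value $\theta_0$. Write $E_r$ for expectation given $R=r$. By Bayes' formula, (1) is equivalent to

$$
E_0\{a(X,Y)\}=\frac{E_1\{a(X,Y)e^{X_1^\top\beta_0+\gamma_0Y}\}}{E_1(e^{X_1^\top\beta_0+\gamma_0Y})}\quad\text{for all bounded }a.\tag{2}
$$

For a chosen vector function $g$, the population IPW equation with the intercept eliminated is therefore

$$
m(\theta)=E_0\{g(X)\},\qquad m(\theta)=\frac{E_1\{g(X)e^{X_1^\top\beta+\gamma Y}\}}{E_1(e^{X_1^\top\beta+\gamma Y})}.\tag{3}
$$

Knowledge of the regression function does not by itself stabilize this equation. The following benchmark adapts the usual two-point argument for heavy-tailed means (see Devroye et al., 2016).

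**Proposition 1.** *Let $X$ be binary, $d=0$ and $g(x)=x$. Fix $1\le p<2$ and an integer $J\ge2$. There are constants $c,C>0$ and, for every large $n$, two laws satisfying (1) with $1\le\gamma_0\le2$, such that under each law:*

*(a) $E_1(Y\mid X)=X$, and the first $J$ moments of $\epsilon=Y-X$ given $X$ and $R=1$ do not depend on $X$;*

*(b) $E_1(e^{p\gamma_0\epsilon})\le C$;*

*(c) the derivative of $\operatorname{logit}m(\gamma)$ is at least $1/2$ everywhere.*

*Under one of the two laws, any given estimator of $\gamma_0$ has error at least $cn^{-(1-1/p)}$ with probability at least $1/4$.*

By (c), the difficulty is not caused by multiple roots or a weak instrument. For $p=1$, uniformly consistent estimation is impossible.

## 3 Semiparametric approach with an arbitrary regression function

We now assume that, given $R=1$,

$$
Y=\mu(X)+\epsilon,\qquad \epsilon\text{ is independent of }X,\qquad E_1(\epsilon)=0,\tag{4}
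$$

where $\mu$ is an unknown measurable function and the law of $\epsilon$ is unknown. Let $M(z)=E_1(e^{z\epsilon})$ for complex $z$ at which the expectation exists.

### 3.1 Model class and identifiability

Under (4), the factor $M(\gamma)$ cancels from (3). We may thus replace $Y$ by $\mu(X)$ in $m(\theta)$, and we use the resulting expression as the definition of $m(\theta)$ for all $\theta$.

Let $\tilde\mu$ be a non-random working regression function and put $U=\mu(X)-\tilde\mu(X)$. The choice $\tilde\mu=0$ represents having no working model. Fix $q\in(1,\infty]$ and let $1/q+1/q'=1$. We write $\|W\|_\psi\le b$ if $E_r\exp(\|W\|^q/b^q)\le2$ for $r=0,1$. For $q=\infty$, this means $\|W\|\le b$ almost surely. The case $q=2$ allows normal covariates. Fix $\Gamma\ge2$ and $K\ge2$, and let $\Theta=[-\Gamma,\Gamma]^{d+1}$.

**Assumption 1.** Models (1) and (4) hold and, for some $b\in(0,K]$ and $p\in[1,2]$:

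(a) $\theta_0\in\Theta$, $|\gamma_0|\ge1/K$, and $\mathrm{pr}(R=r)\ge1/K$ for $r=0,1$;

(b) $\|X_1\|_\psi$, $\|g(X)\|_\psi$ and $\|\tilde\mu(X)\|_\psi$ are at most $K$, and $\|U\|_\psi\le b$;

(c) $M(p\gamma_0)\le K$;

(d) $\|m(\theta)-m(\theta_0)\|\ge\|\theta-\theta_0\|/K$ for all $\theta\in\Theta$.

Denote this class of laws by $\mathcal P(\tilde\mu,b,p)$. Part (d) says that the population IPW equation identifies $\theta_0$ with a well-separated root. Part (c) bounds the $p$th moment of the weights. Models (1) and (4) already imply $M(\gamma_0)<\infty$, so for $p=1$ it only makes this finiteness uniform.

**Example 1.** Let $d=0$ and $\gamma_0=3/4$. Given $R=1$, let $X_2$ be uniform on $\{0,1\}$, $X_3$ uniform on $\{-1,1\}$ and $\epsilon+1$ standard exponential, all independent, and let $Y=X_2(1+X_3)+\epsilon$. The weights have infinite variance because $M(2\gamma_0)=\infty$. If $X_3$ is omitted from the regression model, the two-step estimator of Li et al. (2023) converges to $\gamma_0+\log\cosh\gamma_0\approx1.01$. Assumption 1 nevertheless holds for large $K$ with $\tilde\mu=0$, $g(x)=x_2$ and any $p\in[1,4/3)$.

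### 3.2 Estimation of the slope parameters

Let $\tilde X=(X_1^\top,\tilde\mu(X))^\top$ and $\tilde\epsilon=Y-\tilde\mu(X)$. For complex $z$ and a probability law $H$ on pairs $(u,v)$, define

$$
S_n(z;\theta,H)=\sum_{i=1}^nr_i\,e^{\tilde x_i^\top\theta+z\tilde\epsilon_i}\int\{g(x_i)-v\}e^{(z-\gamma)u}\,dH(u,v).
$$

At $z=\gamma$ this is the IPW estimating function, with $\int v\,dH$ standing for $E_0\{g(X)\}$. By (4), a respondent's summand has expectation $M(z)F(z;\theta,H)$, where

$$
F(z;\theta,H)=E_1\left[e^{\tilde X^\top\theta+zU}\int\{g(X)-v\}e^{(z-\gamma)u}\,dH(u,v)\right].
$$

Let $H_0$ be the law of $(U,g(X))$ given $R=0$. By (2) and (4), the law of $X$ given $R=0$ has density proportional to $e^{\tilde X^\top\theta_0+\gamma_0U}$ with respect to its law given $R=1$. Hence, by antisymmetry,

$$
F(z;\theta_0,H_0)\ \propto\ \iint(v'-v)e^{(z-\gamma_0)(u+u')}\,dH_0(u,v)\,dH_0(u',v')=0\quad\text{for every }z.\tag{5}
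$$

The IPW equation is therefore one member of a continuum of unbiased equations. Those with $\operatorname{Re}z$ between $0$ and $p\gamma_0/2$ have finite variance.

Let $n_r$ be the number of units with $r_i=r$, and let $\bar g_0$ be the average of $g(x_i)$ over the non-respondents. We combine the equations through

$$
Q_n(\theta,H)=\int_{-\Gamma}^{\Gamma}\int_{-\infty}^{\infty}\frac{\|S_n(s+\mathrm it;\theta,H)\|^2}{\sum_ir_ie^{2s\tilde\epsilon_i}}\,\frac{dt\,ds}{1+t^2}+n_0\left\|\int v\,dH-\bar g_0\right\|^2,
$$

with $Q_n=0$ if $n_0n_1=0$. The denominator automatically reduces the weight of the unstable equations. Let $\mathcal H(b)$ be the set of laws $H$ under which $\|u\|_\psi\le b$ and $\|v\|_\psi\le K$, and put

$$
k_n(b)=\frac{\log n}{2\log\{e+(\log n)^{1/q'}/b\}}.
$$

We take $(\hat\theta,\hat b,\hat H)$ to minimize

$$
Q_n(\theta,H)+k_n(b)\quad\text{over }\theta\in\Theta,\ 0<b\le K,\ H\in\mathcal H(b)\tag{6}
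$$

to within an additive error of 1. The criterion is continuous when $\mathcal H(K)$ carries the weak topology, so a measurable choice can be made from a countable dense set.

**Remark 1.** For fixed $(\theta,b)$, problem (6) is a convex quadratic problem in $H$. The estimator uses $K$, $\Gamma$ and $q$, but neither $p$ nor the true accuracy $b$. It involves $X$ only through $X_1$, $g(X)$ and $\tilde\mu(X)$, so $\mu$ may depend on covariates that were never recorded.

### 3.3 Asymptotics

Define

$$
c_p=\pi\Big(\frac1p-\frac12\Big),\qquad h(k)=\frac{k}{\log(e+k)}.
$$

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $C$ and $n_*$, depending only on $\delta$, $K$, $\Gamma$, $q$, $d$ and the dimension of $g$, with the following property. If Assumption 1 holds and $n\ge n_*$, then with probability at least $1-\delta$,*

$$
\|\hat\theta-\theta_0\|\le Cn^{-1/2}\exp\big[(c_p+\delta)\,h\{k_n(b)\}\big].
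$$

Since $k_n(b)=o(\log n)$ uniformly in $b\le K$, the rate is always $n^{-1/2+o(1)}$.

**Remark 2.** If $b=O(n^{-c})$ for some $c>0$, then $k_n(b)$ is bounded and $\hat\theta$ is root-$n$ consistent. When $\tilde\mu$ is fitted on a separate half of the sample, Theorem 1 applies conditionally on that half. Any regression method with a polynomial rate in $\|\cdot\|_\psi$ therefore suffices, however small its exponent.

## 4 A matching lower bound

Consider $X=(X_1^\top,X_2,X_3)^\top$ with $X_2\in\{0,1\}$ and $X_3\in[0,1)$, and let $g(X)=(X_1^\top,X_2)^\top$. Suppose that $K$ exceeds a sufficiently large constant depending only on $\Gamma$ and $d$.

**Theorem 2.** *In this design, let $1\le p<2$. Suppose either that $\tilde\mu=0$ and $b_n=K$, or that $\tilde\mu(x)=x_2$ and $b_n\in(0,K]$ satisfies $k_n(b_n)\to\infty$. For every $\delta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{P\in\mathcal P(\tilde\mu,b_n,p)}P\Big(|\check\gamma-\gamma_0|\ge n^{-1/2}\exp\big[(c_p-\delta)\,h\{k_n(b_n)\}\big]\Big)\ge\frac12,
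$$

*where the infimum is over all estimators. The bound persists on a subclass with $\beta_0=0$ and one known error density, which depends only on $p$ and $\delta$.*

**Corollary 1.** *In the same design, let $1\le p<2$.*

*(a) With no working model, the minimax rate for $\theta_0$ over $\mathcal P(0,K,p)$ is*

$$
n^{-1/2}\exp\left[\left\{\frac{\pi q'}{2}\Big(\frac1p-\frac12\Big)+o(1)\right\}\frac{\log n}{(\log\log n)^2}\right].
$$

*That is, the rate is attainable uniformly in probability if $o(1)$ is replaced by any positive constant, and is unattainable if it is replaced by any negative constant.*

*(b) For $\tilde\mu(x)=x_2$ and $b_n\in(0,K]$, uniformly root-$n$ consistent estimation over $\mathcal P(\tilde\mu,b_n,p)$ is possible if and only if $b_n=O(n^{-c})$ for some $c>0$.*

Part (a) follows from $h\{k_n(K)\}\sim q'\log n/\{2(\log\log n)^2\}$. For (b), the stated condition is equivalent to boundedness of $k_n(b_n)$. If it fails, Theorem 2 applies along a subsequence.

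**Remark 3.** The rate in Proposition 1 equals $n^{-1/2}\exp\{(1/p-1/2)\log n\}$. Independence of the errors multiplies this exponent by $\pi q'/\{2(\log\log n)^2\}$. Informally, with $\lambda=p|\gamma_0|$, the function $F$ behaves like a polynomial of degree $k_n$. In the worst case it is visible only at frequencies up to $T=(\lambda/\pi)\log k_n$. Extrapolating it over the distance $|\gamma_0|-\lambda/2$ costs $\exp\{k_n(|\gamma_0|-\lambda/2)/T\}$, which explains $c_p$.

## 5 Concluding remarks

For the slopes of the missingness model, independence of the errors supplies almost all of the gain in rate achieved by the location-shift remedy. Under Assumption 1, the parametric regression function is worth only a factor $n^{o(1)}$, and Theorems 1 and 2 give the leading constant in the logarithm of that factor.

The results do not cover the intercept $\alpha$ or the mean of $Y$, from which the MGF of the error does not cancel. They are asymptotic statements about rates, and the $o(1)$ terms may vanish slowly. We have not derived a limiting distribution for $\hat\theta$ or examined its performance at moderate sample sizes.

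## Supplementary material

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. Young's inequality shows that $\|W\|_\psi\le b$ implies

$$
E_r(e^{s\|W\|})\le2\exp\{(bs)^{q'}\},\qquad s\ge0,\tag{S1}
$$

and the same holds under any $H\in\mathcal H(b)$. Put $L=\tfrac12\log n$ and $\Lambda=\log\{e+(\log n)^{1/q'}/b\}$, so that $k_n(b)=L/\Lambda$. Uniformly in $b\le K$,

$$
\Lambda\to\infty,\qquad\log\{e+k_n(b)\}\le C\Lambda,\qquad be^{\Lambda}\le CL^{1/q'}.\tag{S2}
$$

For the lower bounds we specify $\theta_0$ and the respondents' law. We then set $\mathrm{pr}(R=1)=1/2$ and define the non-respondents' law by (2), so that (1) holds. We write $\mathsf D_y$ for the unit mass at $y$.

We also use Le Cam's two-point bound. Suppose two laws of the sample, or two mixtures of such laws, have parameter values $\gamma$ and $\gamma'$ and total variation distance at most $\tau$. Then any estimator has error at least $|\gamma-\gamma'|/2$ with probability at least $(1-\tau)/2$ under one of them.

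### S1 Proof of Proposition 1

Let $G$ be uniform on equally spaced points $y_0=-1/4,\dots,y_J=1/4$, with Lagrange polynomials $\ell_0,\dots,\ell_J$. Put $y_*=p^{-1}\log n$ and

$$
G'=G+\frac1{2n}\Big\{\mathsf D_{y_*}-\sum_{j=0}^J\ell_j(y_*)\mathsf D_{y_j}\Big\}.
$$

Since $\ell_j(y_*)=O(\log^Jn)$, this is a probability law, and it has the same first $J$ moments as $G$. Moreover,

$$
\int e^{py}dG'\le C,\qquad\int e^y\,d(G'-G)\sim\tfrac12n^{1/p-1}.
$$

Given $R=1$, let $X$ be uniform on $\{0,1\}$. Under $P'$, let $\epsilon\sim G$ when $X=0$ and $\epsilon\sim G'$ when $X=1$, and take $\gamma'=1$. Under $P$, let $\epsilon\sim G$ in both groups and take $\gamma=1+\log(\int e^ydG'/\int e^ydG)$. Then $cn^{1/p-1}\le\gamma-1\le1$, and (a) and (b) hold. The derivative in (c) is the difference between the tilted means of $Y$ in the two groups, which is at least $3/4-1/4$.

Under both laws, the odds of $X=1$ given $R=0$ equal $e^\gamma$. The observed laws therefore differ only in the law of $Y$ on $\{R=X=1\}$, and

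$$
\int(\sqrt{dP}-\sqrt{dP'})^2=\frac1{8n}+O(n^{-2}\log^{2J}n).
$$

The total variation distance between the samples is at most $\{1/8+o(1)\}^{1/2}\le1/2$. Le Cam's bound completes the proof. ∎

### S2 Proof of Theorem 1

The first lemma is a quantitative form of the classical fact that a bounded analytic function on a strip cannot decay too quickly.

**Lemma 1.** *Let $M$ be analytic on $0<\operatorname{Re}z<\lambda$, with $|M|\le K$ and $|M(\lambda/2)|\ge1$. There is an absolute constant $C$ such that, for every real $t_0$,*

$$
\int_0^\lambda\int_{t_0-\lambda}^{t_0+\lambda}\log\frac K{|M(s+\mathrm it)|}\,dt\,ds\le C\lambda^2e^{\pi|t_0|/\lambda}\log K.
$$

*Proof.* Put $\xi=\exp\{\mathrm i\pi(z-\lambda/2)/\lambda\}$ and $w=(\xi-1)/(\xi+1)$. The map $z\mapsto w$ sends the strip conformally onto the unit disc, and $\lambda/2$ to $0$. At $z=s+\mathrm it$,

$$
1-|w|^2=\frac{4\operatorname{Re}\xi}{|1+\xi|^2}\le4e^{-\pi|t|/\lambda},\qquad
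\Big|\frac{dw}{dz}\Big|=\frac{2\pi|\xi|}{\lambda|1+\xi|^2}\ge\frac\pi{2\lambda}e^{-\pi|t|/\lambda}.
$$

Let $\sigma=e^{-\pi|t_0|/\lambda}$. The rectangle of integration is mapped into the rotation-invariant set $\{0<1-|w|^2\le4e^\pi\sigma\}$, of area at most $C\sigma$. The Jacobian on the rectangle is at least $c\sigma^2/\lambda^2$.

The integrand is non-negative and superharmonic in $w$. Its mean on each circle centred at $0$ is thus at most its value at $0$, which is at most $\log K$. Its integral over the above set is at most $C\sigma\log K$. Dividing by the Jacobian bound gives the result. ∎

**Lemma 2.** *Let $M$ be as in Lemma 1 with $1/K\le\lambda\le2\Gamma$, and let $0<b\le K$. Suppose that $F$ is entire and*

$$
|F(s+\mathrm it)|\le\exp\{(2b|s|)^{q'}\},\qquad\int_0^{\lambda/2}\!\!\int_{-\infty}^\infty|(FM)(s+\mathrm it)|^2\frac{dt\,ds}{1+t^2}\le\frac1n.
$$

*For every $\delta>0$ there are $C$ and $n_*$, depending only on $\delta,K,\Gamma,q$, such that for $n\ge n_*$ and real $s\in[-\Gamma,\Gamma]$,*

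$$
|F(s)|\le Cn^{-1/2}\exp\big[(\pi|s/\lambda-1/2|+\delta)\,h\{k_n(b)\}\big].
$$

*Proof.* Write $k=k_n(b)$. For $\eta\in(0,1/4)$, put

$$
\kappa=(1/2-\eta)\lambda,\qquad T=(1-\eta)\frac\lambda\pi\log(e+k),\qquad\rho=e^{(1-\eta)\Lambda}.
$$

For $|t|\le T$, the disc with centre $\kappa+\mathrm it$ and radius $\eta\lambda$ lies in $0<\operatorname{Re}z<\lambda/2$. Let "ave" denote the average over this disc. Subharmonicity of $\log|F|$, Jensen's inequality and Lemma 1 give

$$
\begin{aligned}
\log|F(\kappa+\mathrm it)|&\le\tfrac12\log\operatorname{ave}|FM|^2+\operatorname{ave}\log(K/|M|)\\
&\le-L+C\log(2+T)+Ce^{\pi T/\lambda}\\
&\le-L+C(e+k)^{1-\eta}.
\end{aligned}\tag{S3}
$$

Now consider $F(z)$ with $z=\kappa+\mathrm iT(w+w^{-1})/2$ on the annulus $1\le|w|\le\rho$. The bound (S3) applies on the inner circle. On the outer circle, $|\operatorname{Re}z|\le C\Lambda\rho$, so (S2) gives

$$
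\log|F(z)|\le(Cb\Lambda\rho)^{q'}\le CL(\Lambda e^{-\eta\Lambda})^{q'}\le\eta L.
$$

The real point $z=s$ corresponds to $\log|w|=\operatorname{arcsinh}(|s-\kappa|/T)\le|s-\kappa|/T$. This is bounded, and hence smaller than $\log\rho$. With $\omega=\log|w|/\log\rho$, Hadamard's three-circles theorem yields

$$
\log|F(s)|\le-L+C(e+k)^{1-\eta}+(1+\eta)\omega L,\qquad\omega L\le\frac{\pi|s-\kappa|}{(1-\eta)^2\lambda}\,h(k).
$$

Finally, $C(e+k)^{1-\eta}\le\eta h(k)+C'$ for all $k\ge0$, and $|s-\kappa|/\lambda\le|s/\lambda-1/2|+\eta$ with $|s|/\lambda\le K\Gamma$. Taking $\eta$ small proves the lemma. ∎

We now prove the theorem. Changing the signs of $Y,\mu,\tilde\mu,\gamma,z$ and $u$ leaves $Q_n$ unchanged, so we may assume $\gamma_0>0$. Put $\lambda=p\gamma_0$ and $k=k_n(b)$. By convexity, $|M|\le K$ on $0\le\operatorname{Re}z\le\lambda$, and by Jensen's inequality $M(\lambda/2)\ge1$.

We condition on $r_1,\dots,r_n$ with $n_0,n_1\ge n/(2K)$, an event whose probability tends to 1 uniformly. All sums below are over respondents.

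*Step 1: the criterion at the truth.* Fix $z=s+\mathrm it$ with $|s|\le\Gamma$, and write $S_n(z;\theta_0,H_0)=\sum_ie^{z\epsilon_i}\zeta_i$, where

$$
\zeta_i=e^{\tilde x_i^\top\theta_0+zU_i}\int\{g(x_i)-v\}e^{(z-\gamma_0)u}\,dH_0.
$$

The pairs $(\zeta_i,U_i)$ are independent and identically distributed, and independent of the errors. By (5) and (S1), $E\zeta_i=0$ and $E\|\zeta_i\|^4\le C$.

Condition also on the errors, and let $a_i=e^{z\epsilon_i}/(\sum_je^{2s\epsilon_j})^{1/2}$, so that $\sum_i|a_i|^2=1$. The ratio in $Q_n$ equals $\|\sum_ia_i\zeta_i\|^2/\sum_i|a_i|^2e^{2sU_i}$. Expanding the fourth power, and using convexity of $x\mapsto x^{-2}$, gives

$$
E\Big\|\sum_ia_i\zeta_i\Big\|^4\le3E\|\zeta_i\|^4\le C,\qquad E\Big(\sum_i|a_i|^2e^{2sU_i}\Big)^{-2}\le E_1(e^{-4sU})\le C.
$$

By the Cauchy–Schwarz inequality, the ratio has expectation at most $C$. The last term of $Q_n(\theta_0,H_0)$ has expectation at most $E_0\|g(X)\|^2$. Thus $EQ_n(\theta_0,H_0)\le C$. Since $H_0\in\mathcal H(b)$, Markov's inequality and (6) show that, with probability at least $1-\delta/4$,

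$$
Q_n(\hat\theta,\hat H)+k_n(\hat b)\le C+k.\tag{S4}
$$

*Step 2: passage to the population.* Let $g_*=(1,g^\top)^\top$. For $z=s+\mathrm it$ with $0\le s\le\lambda/2$, define

$$
\Delta_n(z)=\sup_{\theta\in\Theta}\Big\|n_1^{-1}\sum_ig_*(x_i)e^{\tilde x_i^\top\theta+z\tilde\epsilon_i}-E_1\{g_*(X)e^{\tilde X^\top\theta+z\tilde\epsilon}\}\Big\|.
$$

Expand $e^{\tilde X^\top\theta}=\sum_j\theta^j\tilde X^j/j!$ over multi-indices $j$, and note that $|\tilde X^j|/j!\le(2\Gamma)^{-|j|}e^{2\Gamma\|\tilde X\|_1}$. Minkowski's inequality gives

$$
\{E\Delta_n(z)^2\}^{1/2}\le n_1^{-1/2}\sum_j2^{-|j|}\Big[M(2s)\,E_1\big\{\|g_*(X)\|^2e^{4\Gamma\|\tilde X\|_1+2sU}\big\}\Big]^{1/2}\le Cn^{-1/2}.
$$

For the same $s$, we have $e^{2s\tilde\epsilon}\le1+e^{\lambda\tilde\epsilon}$ and $E_1(e^{\lambda\tilde\epsilon})\le C$. Hence, with probability at least $1-\delta/2$,

$$
\int_0^{\lambda/2}\!\!\int\Delta_n(s+\mathrm it)^2\frac{dt\,ds}{1+t^2}\le\frac Cn,\qquad\sup_{0\le s\le\lambda/2}\sum_ie^{2s\tilde\epsilon_i}\le Cn.\tag{S5}
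$$

By (S1), $\|n_1^{-1}S_n(z;\theta,H)-M(z)F(z;\theta,H)\|\le C\Delta_n(z)$ simultaneously for all $\theta\in\Theta$ and $H\in\mathcal H(K)$. Write $\hat F(z)=F(z;\hat\theta,\hat H)$. Since $\lambda/2\le\Gamma$, (S4) and (S5) imply

$$
\int_0^{\lambda/2}\!\!\int\|(M\hat F)(s+\mathrm it)\|^2\frac{dt\,ds}{1+t^2}\le\frac{C(1+k)}n.
$$

*Step 3: continuation.* Let $\bar b=\max(b,\hat b)$. By (S1) and the Cauchy–Schwarz inequality, $\hat F$ is entire and $\|\hat F(s+\mathrm it)\|\le C\exp\{(2\bar b|s|)^{q'}\}$. By (S4), $k_n(\bar b)\le k+C$. Since $0<h'\le1$, it follows that $h\{k_n(\bar b)\}\le h(k)+C$. Applying Lemma 2 to each coordinate of $\hat F/\{C(1+k)^{1/2}\}$ gives

$$
\|\hat F(\hat\gamma)\|\le C\{(1+k)/n\}^{1/2}\exp\{(\pi|\hat\gamma/\lambda-1/2|+\delta/3)h(k)\}.\tag{S6}
$$

On the other hand,

$$
\hat F(\hat\gamma)=E_1\big\{e^{X_1^\top\hat\beta+\hat\gamma\mu(X)}\big\}\Big\{m(\hat\theta)-\int v\,d\hat H\Big\},
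$$

and the first factor is at least $c$ by Jensen's inequality. The last term of $Q_n$, bounded at $(\theta_0,H_0)$ and at $(\hat\theta,\hat H)$ on the event of Step 1, shows that

$$
\Big\|\int v\,d\hat H-m(\theta_0)\Big\|\le C\{(1+k)/n\}^{1/2}.
$$

By Assumption 1(d), $\|\hat\theta-\theta_0\|$ therefore obeys the bound in (S6).

That bound tends to zero uniformly, because $k=o(\log n)$. Consequently $\pi|\hat\gamma/\lambda-1/2|\le c_p+\delta/3$ for large $n$. Substituting this into the bound and using $(1+k)^{1/2}\le Ce^{\delta h(k)/3}$ completes the proof. ∎

### S3 Proof of Theorem 2

Fix $\eta\in(0,1)$ and put

$$
a=\frac\pi{p+4\eta},\qquad s_-=-\frac\eta2,\qquad s_+=\frac{p+\eta}2.
$$

Constants may now depend on $\eta$. We first construct an error density whose MGF decays almost as quickly as Lemma 1 permits.

**Lemma 3.** *There is a density $f$ with mean zero whose MGF $M$ satisfies:*

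*(i) $M(s)\le2$ for $0\le s\le p+\eta/2$;*

*(ii) $1/f(y)\le C(e^{2s_-y}+e^{2s_+y})$;*

*(iii) $|M(s_\pm+\mathrm it)|\le C\exp(-ce^{a|t|})$.*

*Proof.* For $\tau\in(0,1)$, define the real function $\phi(y)=\int e^{\mathrm iuy}\exp\{-\tau\cosh(2au)\}\,du$. For $|s|<\pi/(2a)$, a shift of contour gives

$$
e^{sy/2}\phi(y)=\int e^{\mathrm iuy}\exp\{-\tau\cosh(2au+\mathrm ias)\}\,du.
$$

The convolution theorem and the addition formula for $\cosh$ then give, for $|\operatorname{Re}z|<\pi/(2a)$,

$$
\int e^{zy}\phi(y)^2dy=\frac{2\pi}a\,\mathcal K\{2\tau\cos(az)\},\qquad\mathcal K(w)=\int_0^\infty e^{-w\cosh u}du.
$$

Hence the density $f_0(y)\propto e^{-py/2}\phi(y)^2$ has MGF

$$
M_0(z)=\frac{\mathcal K[2\tau\cos\{a(z-p/2)\}]}{\mathcal K\{2\tau\cos(ap/2)\}},\qquad-2\eta<\operatorname{Re}z<p+2\eta.
$$

We have $\operatorname{Re}\cos\{a(s+\mathrm it)\}=\cos(as)\cosh(at)$, and $|\mathcal K(w)|\le e^{-(\operatorname{Re}w-w_0)}\mathcal K(w_0)$ whenever $\operatorname{Re}w\ge w_0>0$. So $M_0$ satisfies (iii). Since $\mathcal K(w)\sim\log(1/w)$ as $w\downarrow0$, we also have $M_0(s)\to1$ as $\tau\to0$ for each real $s$ in the strip.

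Let $f_1(y)\propto\min(e^{-(p+\eta)y},e^{\eta y})$ be a density, and consider $(1-\tau)f_0+\tau f_0*f_1$. It satisfies (iii). It satisfies (ii) because $f_1(y-u)\ge f_1(y)e^{-(p+\eta)|u|}$. As $\tau\to0$, its MGF tends to 1 on $(-\eta,p+\eta)$, so its mean tends to 0 by Jensen's inequality. Centring preserves (ii) and (iii). For small $\tau$, the centred density has $M(p+\eta/2)\le2$, and (i) follows by convexity. ∎

Next we construct a perturbation that convolution with $f$ almost erases. Write $k=k_n(b_n)$ and $B=b_n(\eta L/4)^{1/q}$, with $B=b_n$ if $q=\infty$. By (S2),

$$
B\le CLe^{-\Lambda}\le Ch(k)\Lambda^2e^{-\Lambda}=o\{h(k)\}.\tag{S7}
$$

**Lemma 4.** *If $k\to\infty$, there is a real signed measure $\nu$ on $[-B,B]$ with total mass zero such that its total variation norm $\|\nu\|$ and its transform $N(z)=\int e^{zu}d\nu(u)$ satisfy:*

*(i) $\|\nu\|\le e^{-\eta L/2}$;*

*(ii) $\int|(NM)(s_\pm+\mathrm it)|^2dt=o(1/n)$;*

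*(iii) $|N(1)|\ge n^{-1/2}\exp[\{c_{p,\eta}+o(1)\}h(k)]$, where $c_{p,\eta}\to c_p$ as $\eta\to0$.*

*Proof.* Set

$$
j=2\lfloor(1-\eta)k/2\rfloor,\qquad T_0=\frac{1+\eta}a\log j,\qquad T=(1+\eta)T_0,
$$

$$
l=\lceil j/\sqrt T\rceil,\qquad D=j+2l+1,\qquad\sigma=\frac p4+\frac\eta2.
$$

Then $D\sim(1-\eta)k$, $s_\pm=p/4\pm\sigma$ and $j/T\sim a(1-\eta)(1+\eta)^{-2}h(k)$. Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. With $w=(z-p/4)/(\mathrm iT)$, define

$$
\Pi(z)=z\,\mathcal T_j(w)(1-w^2)^l,\qquad N(z)=n^{-1/2}e^{-(\sigma+\eta)j/T}\,\Pi(z)\left\{\frac{\sinh(Bz/D)}{Bz/D}\right\}^D.
$$

As $j$ is even, $\Pi$ is a real polynomial of degree $D$. The last factor of $N$ is the MGF of a sum of $D$ independent uniform variables on $[-B/D,B/D]$. For $0\le i\le D$, its product with $z^i$ replaces $i$ of the uniform MGFs by $(D/B)\sinh(Bz/D)$. This product is thus the transform of a real signed measure on $[-B,B]$ of norm at most $(D/B)^i$. So $N$ is the transform of a real signed measure $\nu$ on $[-B,B]$, with total mass $N(0)=0$.

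*(i)* Replacing the coefficients of $\mathcal T_j$ by their absolute values and evaluating at $x\ge0$ gives $|\mathcal T_j(\mathrm ix)|\le(1+2x)^j$. Since $T\to\infty$, and $D/B\to\infty$ by (S7),

$$
\|\nu\|\le n^{-1/2}\frac DB\Big\{1+\frac{2(D/B+p/4)}T\Big\}^{D-1}\le e^{-L}(D/B)^D.
$$

Because $D\le L$, we have $D/B\le Ce^\Lambda$. Hence $D\log(D/B)\le\{1-\eta+o(1)\}L$, which proves (i).

*(ii)* At $z=s_\pm+\mathrm it$, write $w=x+\mathrm iy$, where $x=t/T$ and $|y|=\sigma/T$. First let $|t|\le T_0$, so that $|x|\le1/(1+\eta)$. Integrating the derivative of $\arccos$ vertically, and using $|1-w^2|\ge1-x^2$, gives

$$
|\operatorname{Im}\arccos w|\le\frac{|y|}{\sqrt{1-x^2}}\le|y|(1+Cx^2).
$$

Also $|1-w^2|^2\le1-x^2+5y^2$. Since $\mathcal T_j(w)=\cos(j\arccos w)$,

$$
\log|\Pi(z)/z|\le j|y|+x^2(Cj|y|-l/2)+\tfrac52ly^2\le\{\sigma+o(1)\}j/T.
$$

The last step uses $j|y|=o(l)$ and $ly^2=o(j/T)$.

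Now let $|t|>T_0$. Then $|\Pi(z)/z|\le(1+2|w|)^D\le\exp(Cj|t|/T_0)$, whereas $e^{a|t|}\ge j^{1+\eta}|t|/T_0$. Lemma 3(iii) gives $|\Pi(z)M(z)|\le C|z|\exp(-ce^{a|t|}/2)$.

Combining the two ranges,

$$
\int|(\Pi M)(s_\pm+\mathrm it)|^2dt\le\exp[\{2\sigma+o(1)\}j/T].
$$

By (S7), the last factor of $N$ has modulus at most $e^{B|s_\pm|}=e^{o(j/T)}$. The integral in (ii) is therefore at most $n^{-1}\exp[-\{2\eta-o(1)\}j/T]=o(1/n)$.

*(iii)* At $z=1$, $w$ is purely imaginary. Hence $|1-w^2|\ge1$ and

$$
|\mathcal T_j(w)|=\cosh[j\operatorname{arcsinh}\{(1-p/4)/T\}].
$$

The last factor of $N$ is at least 1. This proves (iii) with

$$
c_{p,\eta}=\Big(1-\frac p2-\frac{3\eta}2\Big)\frac{\pi(1-\eta)}{(p+4\eta)(1+\eta)^2}.\qquad∎
$$

We now prove the theorem, starting with $\tilde\mu(x)=x_2$.

*Step 1: two families of laws.* Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition, and define the probability laws $G_\pm=(1-\|\nu\|/2)\mathsf D_0+\nu_\pm$. Given $R=1$, take the following to be independent: $X_1$ uniform on $\{-1,1\}^d$, $X_2$ uniform on $\{0,1\}$, $X_3$ uniform on $[0,1)$, and $\epsilon\sim f$. Let

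$$
\mu(x)=x_2\{1+u(x_3)\},
$$

where $u$ is any measurable function that maps the uniform law to $G_\pm$.

Put $A_\pm(\gamma)=\gamma+\log\int e^{\gamma u}dG_\pm(u)$. By (S7) and Lemma 4(i), $e^{CB}\|\nu\|\to0$ for every fixed $C$. Hence $A_\pm(\gamma)-\gamma\to0$ and $A_\pm'(\gamma)\to1$ uniformly on $[-\Gamma,\Gamma]$. Take $\beta_0=0$ and $\gamma_0=\gamma_\pm$, where $\gamma_-=1$ and $\gamma_+$ solves $A_+(\gamma_+)=A_-(1)$. Then $\gamma_+\to1$ and

$$
|\gamma_+-\gamma_-|\sim|A_+(1)-A_-(1)|\sim|N(1)|.\tag{S8}
$$

*Step 2: verification of Assumption 1.* Part (a) is immediate, and (c) follows from Lemma 3(i). The coordinates of $m(\theta)$ are $\tanh\beta_1,\dots,\tanh\beta_d$ and $1/\{1+e^{-A_\pm(\gamma)}\}$. Their derivatives are bounded below by a positive constant depending only on $\Gamma$, which gives (d).

In (b), only $U=X_2u(X_3)$ needs attention. We have $|U|\le B$, which settles the case $q=\infty$. For finite $q$, (2) gives $\mathrm{pr}(U\ne0\mid R=r)\le Ce^{4B}\|\nu\|$ for $r=0,1$. Therefore

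$$
E_r\exp(|U|^q/b_n^q)\le1+Ce^{4B-\eta L/2+\eta L/4}\le2.
$$

*Step 3: the families cannot be distinguished.* Divide $[0,1)$ into $n^3$ equal cells. On cell $i$, let

$$
u(x_3)=G_\pm^{-1}\{(n^3x_3+\xi_i)\bmod1\},
$$

where $G_\pm^{-1}$ is the quantile function and the $\xi_i$ are independent uniform variables on $[0,1)$. Every realization of $u$ maps the uniform law to $G_\pm$. In particular, the normalizing constant in (2) does not depend on the $\xi_i$.

The density of one observation thus depends on the $\xi_i$ and on $x_3$ only through the value $u(x_3)$. Averaging that value over $G_\pm$ defines a law $\bar P_\pm$, under which $X_3$ is uniform and independent of the other observed variables. When the $n$ values of $x_3$ fall in distinct cells, the corresponding values of $u$ are independent with law $G_\pm$. On this event, the sample density averaged over the $\xi_i$ equals the density of $\bar P_\pm^n$. The mixture is therefore within total variation distance $n^2/n^3$ of $\bar P_\pm^n$.

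Under $\bar P_\pm$, the log odds of $X_2=1$ given $R=0$ equal $A_\pm(\gamma_\pm)$, which is the same for both signs. So $\bar P_+$ and $\bar P_-$ differ only in the density of $Y-1$ given $R=X_2=1$, namely $f*G_\pm$. Since $f*G_-\ge f/2$, Lemma 3(ii), Plancherel's theorem and Lemma 4(ii) give

$$
\chi^2(\bar P_+,\bar P_-)\le2\int\frac{(f*\nu)^2}f\le C\sum_{s\in\{s_-,s_+\}}\int|(NM)(s+\mathrm it)|^2dt=o(1/n).
$$

The total variation distance between the two mixtures consequently tends to zero. Choose $\eta$ so that $c_{p,\eta}>c_p-\delta$. Le Cam's bound, (S8) and Lemma 4(iii) prove the theorem for $\tilde\mu(x)=x_2$.

For $\tilde\mu=0$, run the same construction with $b_n=1$. Then $\|\mu(X)\|_\psi\le3$, so the laws belong to $\mathcal P(0,K,p)$. Since $h\{k_n(1)\}\sim h\{k_n(K)\}$, the conclusion follows. ∎
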